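# Pointwise selection from commuting kernel collections without entropy conditions

Claude

*Autonomous unpublished manuscript*

We estimate a function at a point by choosing among linear estimators with commuting kernels. The risk bound of Goldenshluger and Lepski (2008) contains the expected supremum of a Gaussian process indexed by the collection, and so deteriorates as the collection grows. We construct a two-stage rule that keeps their bound and satisfies a second one with no such term. The second bound applies to any collection of $\mathbb L_1$-bounded kernels that are diagonal in a common, arbitrary orthonormal system. The standard deviation of the oracle is multiplied only by $(\ln N)^{1+\delta}$, where $N$ is the resolution and $\delta>0$ is arbitrary. The exponent $1$ cannot be lowered.

## 1. Introduction

Let $(\mathcal D,\mathrm dt)$ be a probability space, such as a cube in $\mathbb R^d$, a sphere or the vertex set of a graph. We observe
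$$Y(\mathrm dt)=F(t)\,\mathrm dt+\varepsilon W(\mathrm dt),\qquad t\in\mathcal D,$$
where $F$ is bounded and measurable, $W$ is Gaussian white noise and $0<\varepsilon<1$. A point $x\in\mathcal D$ is fixed, and the risk of an estimator $\tilde F$ of $F(x)$ is
$$\mathcal R_r[\tilde F;F]=\{\mathbb E_F|\tilde F-F(x)|^r\}^{1/r}.$$
We take $r\ge1$; upper bounds for smaller $r$ follow by monotonicity.

Consider the estimators $\int K_\mu(t,x)Y(\mathrm dt)$, $\mu\in\Theta$. For commuting kernels, Theorem 1 of Goldenshluger and Lepski (2008) provides a rule whose risk is governed by the balance between an integrated bias $B^{(1)}_\mu$ and a majorant $\varepsilon Q_\mu$. The majorant includes the expected supremum of the noise over all kernels with variance up to that of $K_\mu$.

*Kernel collections.* This supremum is moderate for collections with a few parameters, but not for the following ones.

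**Example 1.** All convolution kernels on a periodic cube, subject to bounds on the $\mathbb L_1$-norm and the Lipschitz constant.

**Example 2.** All kernels $\sum_{j\le N}\lambda(j)\varphi_j(y)\varphi_j(t)$ with bounded $\mathbb L_1$-norm, where $(\varphi_j)$ is a given orthonormal system, for instance the eigenfunctions of a Laplacian on a graph or a manifold. There is no translation invariance here, and the $\varphi_j$ may be very unevenly distributed.

**Example 3.** All rotation invariant kernels on a sphere with bounded $\mathbb L_1$- and $\mathbb L_2$-norms. Here $Q_\mu=\infty$.

*Objective of the paper.* For each $n\in\{2,4,8,\dots\}$ we construct an estimator such that
$$\mathcal R_r[\hat F;F]\le C\min\Big\{\inf_{\mu\in\Theta}\big[B^{(1)}_\mu+\varepsilon Q_\mu\big],\ \inf_{\mu\in\Theta^\circ}\big[B^{(n+1)}_\mu+\varepsilon\sigma^*_\mu(\ln N)^{1+1/n}\big]\Big\}.\tag{1}$$
Here $\Theta^\circ$ is any prescribed subcollection that is diagonal in one orthonormal system, $\sigma^*_\mu=\sup_y\|K_\mu(\cdot,y)\|_2$, and $B^{(l)}_\mu$ is the bias integrated up to $l$ times. The first term contains the theorem of Goldenshluger and Lepski. The second involves neither the cardinality nor the entropy of the collection.

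We also prove three lower bounds. A factor $\ln N$ is unavoidable. The second term in (1) cannot hold with $B^{(1)}_\mu$. Finally, a version of (1) with a local variance, which we prove as well, fails for commuting kernels that are not diagonal.

Section 2 lists the assumptions. Section 3 presents the rule, its relation to earlier work and the main results, and Section 4 gives applications. Proofs occupy Sections 5 and 6, with auxiliary lemmas in the Appendix.

## 2. Preliminaries

We identify a real measurable kernel $K$ with the operator $KG(y)=\int K(t,y)G(t)\,\mathrm dt$, and define $KY(y)$ and $KW(y)$ in the same way. Products are compositions of operators, and $K(\cdot,y)$ is called the kernel of $K$ at $y$. We put $K_0=I$ and $\Theta_0=\Theta\cup\{0\}$.

The set $\Theta$ is assumed countable, only to avoid questions of measurability. A continuously parameterized collection can be replaced by a dense subset.

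*Basic families of kernels.* Let $\sigma_\mu(y)=\|K_\mu(\cdot,y)\|_2$.

**(K0)** *There are $M\ge1$ and an integer $N\ge3$ such that, for all $\mu\in\Theta$ and $y\in\mathcal D$,*
$$\int K_\mu(t,y)\,\mathrm dt=1,\qquad\|K_\mu(\cdot,y)\|_1\le M,\qquad\sigma_\mu(y)\le N.$$

**(K1)** *For all $\mu,\nu\in\Theta$, the operators $K_\mu K_\nu$ and $K_\nu K_\mu$ have the same kernel at $x$.*

Note that $\sigma_\mu(y)\ge1$. Throughout, $L=\ln N$.

Let $\Theta^\circ\subseteq\Theta$ be a subset, possibly empty, with the following property, and put $\Theta^\circ_0=\Theta^\circ\cup\{0\}$.

**(D)** *For every $z\in\mathcal D$ there are a finite or infinite orthonormal system $(\varphi_j)_{j\ge1}$ of complex functions and numbers $\lambda_\mu(j)$ such that, for all $\mu\in\Theta^\circ$,*
$$K_\mu(\cdot,y)=\sum_j\lambda_\mu(j)\varphi_j(y)\bar\varphi_j\ \text{ in }\mathbb L_2\quad\forall y\in\mathcal D,\qquad\sum_{j>N}|\lambda_\mu(j)|^2|\varphi_j(z)|\sqrt{\ln j}\le1.$$

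Under (D),
$$K_\mu\varphi_j=\lambda_\mu(j)\varphi_j,\qquad\sigma^2_\mu(y)=\sum_j|\lambda_\mu(j)\varphi_j(y)|^2,\qquad|\lambda_\mu(j)|\le M.\tag{2}$$
For the last claim, if $\lambda_\mu(j)\ne0$ then $\varphi_j$ is bounded by the second identity, and we may take sup-norms in the first.

*Remark 1.* The tail condition in (D) says that $N$ is the resolution of the kernels. It is void in Example 2. In Example 1 it holds for the Fourier basis, with $N$ a power of the Lipschitz bound. No uniform bound on the $\varphi_j$ is assumed.

*Integrated bias and variance.* For $l\ge1$ define
$$B^{(l)}_\mu=\sup_{\alpha_1,\dots,\alpha_l\in\Theta_0}|K_{\alpha_1}\cdots K_{\alpha_l}(I-K_\mu)F(x)|\le M^l\sup_y|K_\mu F(y)-F(y)|.\tag{3}$$
We use three measures of variability:
$$\tilde\sigma_\mu=\sigma_\mu(x)\vee\sup_{\nu\in\Theta}\int|K_\nu(t,x)|\sigma_\mu(t)\,\mathrm dt,\qquad\sigma^*_\mu=\sup_y\sigma_\mu(y),$$
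$$\bar\sigma^2_\mu(y)=\sigma^2_\mu(y)\vee\sup_{\nu\in\Theta}\int|K_\nu(t,y)|\sigma^2_\mu(t)\,\mathrm dt.$$
The quantities $B^{(1)}_\mu$ and $\tilde\sigma_\mu$ are those of Goldenshluger and Lepski (2008). We have $\tilde\sigma_\mu\le\sqrt M\,\bar\sigma_\mu(x)\le M\sigma^*_\mu$, and all three are of the same order when $\sigma_\mu(\cdot)$ is constant.

From now on $n\in\{2,4,8,\dots\}$ is fixed. Unless stated otherwise, $C$ denotes constants depending only on $M$, $n$ and $r$.

## 3. Selection procedure and main result

### 3.1. Majorants

Let $\sigma_{\min}=\inf_\mu\tilde\sigma_\mu$ and
$$e(\sigma)=\sup_{\mu\in\Theta}\mathbb E\sup_{\nu:\tilde\sigma_\nu\le\sigma}|K_\nu(I-K_\mu)W(x)|,\qquad q(\sigma)=\sigma\sqrt{1+18(r+1)\ln(\sigma/\sigma_{\min})}.$$
The first majorant is $Q_\mu=e(2\tilde\sigma_\mu)+q(\tilde\sigma_\mu)$, which may be infinite. The second is
$$P_\mu=\sigma^*_\mu L^{1+1/n},\qquad\mu\in\Theta^\circ.\tag{4}$$
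In two situations we allow another choice:
$$P_\mu=\sigma^*_\mu L\qquad\text{if }K_\mu^2=K_\mu\text{ for all }\mu\in\Theta^\circ,\tag{4a}$$
$$P_\mu=\bar\sigma_\mu(x)L^{3/2}\qquad\text{if }\Theta^\circ=\Theta.\tag{4b}$$

The construction rests on the following uniform bound for powers of kernels.

**Proposition 1.** *Assume (K0) and (D), and let $P$ be given by (4), (4a) or (4b). There is a constant $\varkappa=\varkappa(M,n,r)$ such that*
$$\zeta(W):=\sup_{\alpha\in\Theta_0,\ \beta\in\Theta^\circ_0,\ \kappa\in\Theta^\circ}\big[|K_\alpha K_\beta K_\kappa^nW(x)|-\varkappa P_\kappa\big]_+$$
*satisfies $\mathbb E\zeta^r(W)\le C$.*

### 3.2. Selection rule

Generate a white noise $\tilde W$ independent of $Y$, and put $Y'=Y+\varepsilon\tilde W$ and $Y''=Y-\varepsilon\tilde W$. These are independent observations of $F$ with noise level $\varepsilon_1=\sqrt2\,\varepsilon$. Denote their standardized noises by $W'$ and $W''$. By a *near minimizer* we mean the first index at which a criterion is within $\varepsilon_1$ of its infimum.

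*First stage.* For $\nu\in\Theta^\circ$ let
$$\hat S_\nu=\sup_{\alpha\in\Theta_0,\ \kappa\in\Theta^\circ}\big[|K_\alpha K_\kappa^n(I-K_\nu)Y'(x)|-2\varkappa\varepsilon_1P_\kappa\big]_+.$$
The pilot $\hat\nu$ is a near minimizer of $\hat S_\nu+\varepsilon_1P_\nu$ over $\Theta^\circ$. If $\Theta^\circ$ is empty, there is no pilot.

*Second stage.* Put $\hat Q_{\hat\nu}=q(\tilde\sigma_{\hat\nu})$, and $\hat Q_\nu=Q_\nu$ for all other $\nu$. Let
$$\hat R_\mu=\sup_{\nu\in\Theta}\big[|K_\nu(I-K_\mu)Y''(x)|-\varepsilon_1\hat Q_\nu\big]_+.$$
Take a near minimizer $\hat\mu$ of $\hat R_\mu+\varepsilon_1\hat Q_\mu$ over $\Theta$, and set $\hat F=K_{\hat\mu}Y''(x)$.

The randomization can be removed: by Jensen's inequality, averaging over $\tilde W$ does not increase the risk.

### 3.3. Discussion

The second stage is the Goldenshluger–Lepski rule, in the form used in their 2011 paper, with one change: the pilot is exempt from the term $e(\cdot)$. This is possible because the pilot is independent of $Y''$.

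The first stage tests the residual of each candidate against the powers $K_\kappa^n$. Taking a power affects the bias only through $I-K^n=(I+\dots+K^{n-1})(I-K)$, while by Proposition 1 it removes the dependence of the noise on the size of the collection.

The general theory was developed further by Goldenshluger and Lepski (2009, 2013) and Lepski (2022). There the penalty is still an upper function for the stochastic errors of the whole collection. For $\mathbb L_2$-loss, large diagonal collections can be handled by thresholding (Donoho and Johnstone (1994)), and ordered ones by unbiased risk estimation (Kneip (1994)). Those results do not control the error at a point.

The closest pointwise results for massive collections are those of Juditsky and Nemirovski (2009), Harchaoui *et al.* (2015) and Ostrovsky *et al.* (2016). The idea of replacing a filter by its power comes from this line of work. These authors treat time-invariant filters, need no $\mathbb L_1$-bound, and obtain efficiently computable estimators, which ours is not. Their price of adaptation is polynomial in $\rho=(\text{window volume})^{1/2}\|K\|_2$. When the window is the whole domain, this is a power of $\sigma^*_\mu$.

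In the proof of Proposition 1, the construction of nets from a multiplicative online algorithm follows Zhang (2002). Relative entropy descent over several scales has been applied to uniformly bounded orthonormal systems by Burstein, Iosevich and Krause (2026a, 2026b). Our systems need not be bounded, so we use a logarithmic truncation in the spirit of Catoni (2012). This gives the factor $L^{3/2}$. The recursion (13) then brings the exponent down towards $1$.

### 3.4. Upper bound

**Theorem 1.** *Assume (K0) and (K1), let $\Theta^\circ$ satisfy (D), and let $P$ be given by (4), (4a) or (4b). Then, for every bounded measurable $F$ and every $\varepsilon$,*
$$\mathcal R_r[\hat F;F]\le\min\Big\{C_1\inf_{\mu\in\Theta}\big[B^{(1)}_\mu+\varepsilon Q_\mu\big],\ C_2\inf_{\mu\in\Theta^\circ}\big[B^{(n+1)}_\mu+\varepsilon P_\mu\big]\Big\},$$
*where $C_1$ depends only on $r$, and $C_2$ only on $M$, $n$ and $r$.*

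*Remark 2.* Let $Q(\cdot)$, $\Theta_F$ and $\mu^*$ be as in Goldenshluger and Lepski (2008). Their assumption (E) gives $Q_\mu\le c\,Q(\tilde\sigma_\mu)$, with $c$ depending on $r$ and the constants in (E). For each $\mu\in\Theta_F$ there is $\theta$ with $\tilde\sigma_\theta=\tilde\sigma_\mu$ and $B^{(1)}_\theta\le\varepsilon Q(\tilde\sigma_\mu)/4$. Hence the first term implies their bound, of order $\varepsilon Q(\tilde\sigma_{\mu^*})$.

### 3.5. Lower bounds

Write $\mathcal R^*(\mathbb F)=\inf_{\tilde F}\sup_{F\in\mathbb F}\mathcal R_r[\tilde F;F]$.

**Theorem 2.** *There is an absolute constant $c>0$ such that each of the following occurs for arbitrarily large $N$.*

(i) *A collection of projections satisfies (K0), (K1) and (D) with $M=1$, $\Theta^\circ=\Theta$ and $\sigma_\mu(y)\equiv\sigma$, and*
$$\mathcal R^*\{F:K_\mu F=F\text{ for some }\mu\}\ge c\varepsilon\sigma\ln N.$$

(ii) *A collection satisfies (K0), (K1) and (D) with $M=1$, $\Theta^\circ=\Theta$ and $\sigma_\mu(y)\equiv\sigma$, and*
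$$\mathcal R^*\{F:B^{(1)}_\mu=0\text{ for some }\mu\}\ge c\varepsilon\sigma N^{1/8}.$$

(iii) *A collection of commuting operators on a space of at most $N$ points satisfies (K0) with $M=4$ and, with $\sigma=\max_\mu\bar\sigma_\mu(x)$,*
$$\mathcal R^*\{F:\sup\nolimits_lB^{(l)}_\mu\le\varepsilon\sigma\text{ for some }\mu\}\ge c\varepsilon\sigma N^{1/24}.$$

*Remark 3.* By (i), the infimum of the admissible exponents of $\ln N$ in (1) is exactly $1$, and (4a) is of the exact order. This is a worst-case statement, and a particular collection may allow a smaller factor.

By (ii), the repeated integration of the bias cannot be avoided. In the collection of (ii) all $Q_\mu$ are equal, so Theorem 1 forces $Q_\mu\ge c'\sigma N^{1/8}$. Whenever $\sup|K_\mu F-F|\le\varepsilon\sigma$ for some $\mu$, the new bound is therefore smaller than the old one by a power of $N$.

By (iii), commutativity cannot replace (D) in the version (4b). We do not know whether it can in the version (4), nor whether the factor $L^{1/n}$ in (4) can be removed.

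## 4. Applications

### 4.1. Spectral estimators in an arbitrary basis

Let $\varphi_1\equiv1,\varphi_2,\dots,\varphi_N$ be real, bounded and orthonormal. Let $\mathcal K$ be the set of *all* kernels $\sum_j\lambda(j)\varphi_j(y)\varphi_j(t)$ that satisfy (K0). Apply Theorem 1 to a countable dense subset of $\mathcal K$ and use (3).

**Corollary 1.** *There is an estimator such that, for all bounded measurable $F$,*
$$\mathcal R_r[\hat F;F]\le C\inf_{K\in\mathcal K}\Big\{\sup_y|KF(y)-F(y)|+\varepsilon(\ln N)^{1+1/n}\sup_y\|K(\cdot,y)\|_2\Big\}.$$
*The constant does not depend on the system $(\varphi_j)$.*

### 4.2. Rotation invariant kernels on the sphere

Let $\mathcal D=\mathbb S^d$ with $d\ge2$. Let $\mathcal K$ consist of all kernels of the form $k(t^Ty)$ with integral $1$, $\mathbb L_1$-norm at most $M$ and $\mathbb L_2$-norm $\sigma_K\le1/\varepsilon$. No regularity of $k$ is required.

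For this collection $e(\sigma)=\infty$ whenever $\sigma>\sigma_{\min}$. Indeed, it contains the constant kernel and the kernels $1+\theta r_i(t^Ty)$, where $0<\theta\le1$ and the $r_i$ form an infinite orthonormal sequence of centered $\pm1$-valued functions. So the first bound of Theorem 1 is void.

**Corollary 2.** *There is an estimator such that, for all bounded measurable $F$,*
$$\mathcal R_r[\hat F;F]\le C\inf_{K\in\mathcal K}\Big\{\sup_y|KF(y)-F(y)|+\varepsilon\sigma_K[\ln(3/\varepsilon)]^{1+1/n}\Big\}.$$
*The constant does not depend on $d$.*

**Proof.** Take a countable $\mathbb L_2$-dense subset of $\mathcal K$. Each $K$ acts as a scalar $\lambda_\ell$ on the spherical harmonics of degree $\ell$. These form a space of dimension $d_\ell\ge2\ell+1$, and $\sigma_K^2=\sum\lambda_\ell^2d_\ell$.

Given $z$, choose an orthonormal basis of this space in which one function equals $\sqrt{d_\ell}$ at $z$ and the others vanish there. Give that function the index $2\ell+1$, and give the others even indices. The tail sum in (D) is then at most $\sigma_K^2\sqrt{(\ln N)/N}$, which is at most $1$ for $N=3+\lceil\varepsilon^{-8}\rceil$. Now apply Theorem 1. □

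## 5. Proof of Theorem 1

$1^0$. *The pilot has a small integrated bias.* Fix $\mu\in\Theta^\circ$ and write $\zeta=\zeta(W')$. The operators indexed by $\Theta^\circ$ commute, so
$$|K_\alpha K_\kappa^n(I-K_\nu)W'(x)|\le2\varkappa P_\kappa+2\zeta\qquad\forall\alpha\in\Theta_0,\ \kappa,\nu\in\Theta^\circ.\tag{5}$$
Hence $\hat S_\mu\le B^{(n+1)}_\mu+2\varepsilon_1\zeta$, and
$$\hat S_{\hat\nu}+\varepsilon_1P_{\hat\nu}\le B^{(n+1)}_\mu+\varepsilon_1(P_\mu+2\zeta+1).$$

For any $\alpha\in\Theta_0$,
$$K_\alpha(I-K_{\hat\nu})F=K_\alpha K_\mu^n(I-K_{\hat\nu})F+\sum_{i=0}^{n-1}K_\alpha(I-K_{\hat\nu})K_\mu^i(I-K_\mu)F.$$
Evaluate this at $x$. By (5), the first term is at most $\hat S_{\hat\nu}+4\varkappa\varepsilon_1P_\mu+2\varepsilon_1\zeta$ in absolute value. The sum is at most $2nB^{(n+1)}_\mu$.

Since $1\le\sigma_{\min}\le\tilde\sigma_\nu\le MN$, we have $q(\tilde\sigma_\nu)\le C\tilde\sigma_\nu\sqrt L\le CP_\nu$ for $\nu\in\Theta^\circ$. Also $P_\mu\ge1$. Therefore
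$$B^{(1)}_{\hat\nu}+\varepsilon\hat Q_{\hat\nu}\le C\big[B^{(n+1)}_\mu+\varepsilon P_\mu+\varepsilon\zeta\big].\tag{6}$$

$2^0$. *The noise at the second stage.* In steps $2^0$ and $3^0$ we condition on $Y'$, write $\mathbb E''$ for the conditional expectation, and let $c$ denote constants depending only on $r$. For $\mu\in\Theta$ put
$$\xi_\nu=K_\nu(I-K_\mu)W''(x),\qquad\zeta_\mu=\sup_\nu\big[|\xi_\nu|-\hat Q_\nu\big]_+.$$
We claim that
$$\{\mathbb E''\zeta_\mu^r\}^{1/r}\le c\,q(\tilde\sigma_\mu).\tag{7}$$

By Minkowski's inequality, $\xi_\nu$ has standard deviation at most $\tilde\sigma_\mu+\tilde\sigma_\nu$. For $i\ge0$ let $s_i=2^i\sigma_{\min}$ and $\Theta_{[i]}=\{\nu:s_i\le\tilde\sigma_\nu<2s_i\}$. Let $X_i$ be the largest of $0$, $\sup_{\nu\in\Theta_{[i]}}[|\xi_\nu|-e(2s_i)]$ and, if $\hat\nu\in\Theta_{[i]}$, $|\xi_{\hat\nu}|$. Then $\zeta_\mu\le\sup_i[X_i-q(s_i)]_+$, and Gaussian concentration (see the Appendix) gives
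$$\mathbb P\{X_i>t\mid Y'\}\le3\exp\{-t^2/[2(\tilde\sigma_\mu+2s_i)^2]\}.$$

If $s_i\ge\tilde\sigma_\mu$, it follows that
$$\mathbb E''[X_i-q(s_i)]_+^r\le cs_i^r\exp\{-q^2(s_i)/(18s_i^2)\}\le c\sigma_{\min}^r2^{-i}.$$
There are at most $1+\log_2(\tilde\sigma_\mu/\sigma_{\min})$ other indices. For these, $X_i$ is sub-Gaussian with parameter $3\tilde\sigma_\mu$, so their maximum has $r$-norm at most $c\,q(\tilde\sigma_\mu)$. This proves (7).

$3^0$. *The risk at the second stage.* Let $\hat Q_\mu<\infty$. By (K1),
$$K_{\hat\mu}Y''(x)-K_\mu Y''(x)=K_{\hat\mu}(I-K_\mu)Y''(x)-K_\mu(I-K_{\hat\mu})Y''(x).$$
The right-hand side is bounded in absolute value by
$$\hat R_\mu+\varepsilon_1\hat Q_{\hat\mu}+\hat R_{\hat\mu}+\varepsilon_1\hat Q_\mu\le2(\hat R_\mu+\varepsilon_1\hat Q_\mu)+\varepsilon_1.$$
Moreover, $\hat R_\mu\le B^{(1)}_\mu+\varepsilon_1\zeta_\mu$ and $|K_\mu Y''(x)-F(x)|\le B^{(1)}_\mu+\varepsilon_1|K_\mu W''(x)|$. Using (7) and $\hat Q_\mu\ge q(\tilde\sigma_\mu)\ge\sigma_\mu(x)\ge1$, we obtain
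$$\{\mathbb E''|\hat F-F(x)|^r\}^{1/r}\le3B^{(1)}_\mu+c\varepsilon\hat Q_\mu\qquad\forall\mu\in\Theta.\tag{8}$$

$4^0$. Since $\hat Q_\mu\le Q_\mu$, inequality (8) gives the first bound of the theorem. For the second, take $\mu=\hat\nu$ in (8), apply (6), and integrate over $Y'$ using Proposition 1. □

## 6. Proofs of Proposition 1 and Theorem 2

### 6.1. Proof of Proposition 1

$0^0$. *Reduction to $N$ coordinates.* Fix $z\in\mathcal D$ and the corresponding system in (D). Put $g_j=\int\bar\varphi_j\,\mathrm dW$, and $X(w)=\sum_{j\le N}w(j)g_j$ for $w\in\mathbb C^N$.

Let $2\le m\le n$ and $\theta=(\kappa,\alpha,\beta)\in\Theta^\circ\times\Theta^\circ_0\times\Theta^\circ_0$. With $\lambda_0\equiv1$,
$$K_\alpha K_\beta K_\kappa^mW(z)=\sum_jw_\theta(j)g_j,\qquad w_\theta(j)=\varphi_j(z)\lambda_\alpha(j)\lambda_\beta(j)\lambda_\kappa^m(j).$$
By (D) and (2), the terms with $j>N$ contribute at most $M^m\sup_{j>N}|g_j|/\sqrt{\ln j}$, uniformly in $\theta$. This variable has expectation at most $C$. So it suffices to bound $X(w_\theta)$, and we regard $w_\theta$ as a vector in $\mathbb C^N$.

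Let $\mathbb B$, $k_0$, the $k$-classes and $\eta_k$ be as in Lemma A.1. If $b,b'\in\mathbb B$ lie in the same $k$-class, that lemma and (2) give, for every $\kappa\in\Theta^\circ$,
$$\sum_{j\le N}|\lambda_\kappa(j)|^2\Big|\int(b-b')\varphi_j\Big|^2\le50\eta_k^2(b)\Big[M^2+\int(|b|+|b'|)\sigma_\kappa^2\Big].\tag{9}$$

$1^0$. *A first bound.* We show that, for $s\ge1$,
$$\mathbb E\sup_{\theta:\ \bar\sigma_\kappa(z)\le s}|K_\alpha K_\beta K_\kappa^mW(z)|\le CsL^{3/2}.\tag{10}$$

For $\gamma\in\Theta^\circ$ the function $b_\gamma=K_\gamma(\cdot,z)/M$ belongs to $\mathbb B$, and $\lambda_\gamma(j)\varphi_j(z)=M\int b_\gamma\varphi_j$. Group the triples $\theta$ in (10) according to the $k$-classes of $b_\kappa,b_\alpha,b_\beta$. The index $0$ forms a class of its own and is omitted from the sums below. There are at most $\exp(C2^kL^2)$ groups.

Let $\theta$ and $\theta'$ be in one group. Changing one factor at a time, and using $m\ge2$, we get
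$$|w_\theta(j)-w_{\theta'}(j)|\le C\big(|\lambda_\kappa(j)|+|\lambda_{\kappa'}(j)|\big)\sum_{\gamma=\kappa,\alpha,\beta}\Big|\int(b_\gamma-b_{\gamma'})\varphi_j\Big|.$$
By (9) and the definition of $\bar\sigma$,
$$|w_\theta-w_{\theta'}|_2\le Cs\sum_\gamma\eta_k(b_\gamma).$$
Also $|w_\theta|_2\le Cs$. The Cauchy–Schwarz inequality and Lemma A.1 give $\sum_{k\le k_0}2^{k/2}\eta_k(b)\le C\sqrt L$. Taking one vector from each group as a net, we obtain (10) from Lemma A.2.

$2^0$. *Lowering the exponent.* Fix $1\le s\le N$. In this step all indices are elements of $\Theta^\circ$ with $\sigma^*_\kappa\le s$. Put
$$G_m=\mathbb E\sup_\kappa|K_\kappa^mW(z)|.$$
By (10), $G_m\le CsL^{3/2}$ for $2\le m\le n$. We now bound $G_{2m}$ in terms of $G_m$.

Let $u_\kappa$ be the kernel of $K_\kappa^m$ at $z$, so that $\|u_\kappa\|_1\le M^m$. Choose $l_0$ with $L^2\le2^{l_0}<2L^2$. Apply the majorizing measure theorem to $\{u_\kappa\}$, and let $\mathcal A_k$ be its partition of order $k+l_0$. Then $\mathcal A_k$ has at most $\exp(C2^kL^2)$ cells. If $\delta_k(\kappa)$ is the $\mathbb L_2$-diameter of the cell containing $u_\kappa$, then
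$$L\sum_{k\ge0}2^{k/2}\delta_k(\kappa)\le CG_m.\tag{11}$$

Let $\tau\in[1/N,1]$ and $\varrho_k=\tau^22^k/s^2$. Lemma A.3 provides sets $E_k(\kappa)$ of measure at most $\varrho_k$ such that $t_k(\kappa)=\|u_\kappa\mathbf 1_{E_k(\kappa)^c}\|_2$ satisfies
$$\sum_{k\ge0}2^{k/2}t_k(\kappa)\le Cs/\tau.\tag{12}$$

Fix $k\le k_0$ and a cell of $\mathcal A_k$, of diameter $\delta$. Choose $\kappa^\circ$ in the cell with $t_k(\kappa^\circ)$ within $1/N$ of the infimum over the cell. For $\kappa$ in the cell write
$$u_\kappa-u_{\kappa^\circ}=\delta\sqrt{2\varrho_k}\;b_\kappa+v_\kappa,$$
where the first term is the restriction of the left-hand side to $E_k(\kappa)\cup E_k(\kappa^\circ)$. This redefines $b_\kappa$; we take $b_\kappa=0$ if $\delta=0$.

By the Cauchy–Schwarz inequality, $\|b_\kappa\|_1\le1$. Also $\|b_\kappa\|_2\le s/\tau\le N^2$, so $b_\kappa\in\mathbb B$. Finally,
$$\|v_\kappa\|_2\le t_k(\kappa)+t_k(\kappa^\circ)\le2t_k(\kappa)+1/N.$$

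Split the cell according to the $k$-class of $b_\kappa$. In each piece choose a representative $\kappa'$ with $t_k(\kappa')$ within $1/N$ of the infimum over the piece. Over all cells there are at most $\exp(C2^kL^2)$ representatives.

The vectors $w_\kappa(j)=\varphi_j(z)\lambda_\kappa^{2m}(j)$ satisfy
$$w_\kappa(j)-w_{\kappa'}(j)=[\lambda_\kappa^m(j)+\lambda_{\kappa'}^m(j)]\int\big\{\delta\sqrt{2\varrho_k}\,(b_\kappa-b_{\kappa'})+v_\kappa-v_{\kappa'}\big\}\varphi_j.$$
To the part involving $b$ we apply (9), with $\eta_k^2\le10\cdot2^{-k}$. To the part involving $v$ we apply Bessel's inequality. For the representative $\kappa'$ of $\kappa$, this gives
$$|w_\kappa-w_{\kappa'}|_2\le C\big[\delta\sqrt{\varrho_k}\,2^{-k/2}s+t_k(\kappa)+1/N\big]=C\big[\tau\delta_k(\kappa)+t_k(\kappa)+1/N\big].$$
The reduction of step $0^0$ applies equally to the exponent $2m$. So Lemma A.2, (11) and (12) yield
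$$G_{2m}\le C_0\big(\tau G_m+sL/\tau\big),\qquad1/N\le\tau\le1,\tag{13}$$
with $C_0=C_0(M,n)\ge1$.

If $G_m\le CsL^{1+1/m}$, the choice $\tau=L^{-1/(2m)}$ gives $G_{2m}\le CsL^{1+1/(2m)}$. Starting from $m=2$, we conclude that $G_n\le CsL^{1+1/n}$.

For projections, $G_m$ is finite and does not depend on $m$. If $N\ge2C_0$, then (13) with $\tau=1/(2C_0)$ gives $G_n\le CsL$. If $N<2C_0$, the same bound follows from (10).

All these estimates are uniform in $z$.

$3^0$. *The outer factors.* In cases (4) and (4a), let $\Lambda=L^{1+1/n}$ and $\Lambda=L$, respectively. Let $Z(z)=\sup_{\sigma^*_\kappa\le s}|K_\kappa^nW(z)|$, using jointly measurable versions, and let $p=2L$. Step $2^0$ and Gaussian concentration give $\{\mathbb EZ^p(z)\}^{1/p}\le Cs\Lambda$ for every $z$. Hence $\mathbb E\|Z\|_p\le Cs\Lambda$.

If $(\alpha,\beta)\ne(0,0)$, the kernel $a$ of $K_\alpha K_\beta$ at $x$ satisfies $\|a\|_1\le M^2$ and $\|a\|_2\le MN$. Thus
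$$\|a\|_{p/(p-1)}\le\|a\|_1^{1-2/p}\|a\|_2^{2/p}\le3M^2.$$
By the stochastic Fubini theorem and Hölder's inequality, $|K_\alpha K_\beta K_\kappa^nW(x)|\le3M^2\|Z\|_p$. The pair $(0,0)$ is covered by $Z(x)$.

Using (10) with $z=x$ in case (4b), we have shown in all three cases that
$$\mathbb EV_i\le C2^i,\qquad V_i:=\sup_{\alpha\in\Theta_0,\ \beta\in\Theta^\circ_0}\ \sup_{\kappa:\ 2^i\le P_\kappa<2^{i+1}}|K_\alpha K_\beta K_\kappa^nW(x)|.$$

$4^0$. *Summation.* The variables defining $V_i$ have standard deviation at most $C2^i/L$. This follows from Minkowski's inequality in cases (4) and (4a), and from (2) in case (4b). For large $\varkappa$, Gaussian concentration gives
$$\mathbb E[V_i-\varkappa2^i]_+^r\le C2^{ir}\exp(-\varkappa^2L^2/C).$$
Since $1\le P_\kappa\le CN^3$, summing over $i$ yields
$$\mathbb E\zeta^r\le CN^{3r}\exp(-\varkappa^2L^2/C)\le C$$
once $\varkappa$ is large enough. □

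### 6.2. Proof of Theorem 2

$0^0$. We use the standard second moment argument. Suppose that $F_\mu(x)-F_0(x)=\Delta>0$ for all $\mu$ in a finite set, and that
$$\mathbb E\exp\{\varepsilon^{-2}\langle F_\mu-F_0,F_\nu-F_0\rangle\}\le A\tag{14}$$
for independent uniform $\mu,\nu$. The left-hand side is the second moment of the likelihood ratio of the mixture $\bar{\mathbb P}$ of the $\mathbb P_{F_\mu}$ with respect to $\mathbb P_{F_0}$.

For the event $E=\{|\tilde F-F_0(x)|\ge\Delta/2\}$ we thus have $\bar{\mathbb P}(E)^2\le A\,\mathbb P_{F_0}(E)$. So either $\mathbb P_{F_0}(E)\ge1/(4A)$ or $\bar{\mathbb P}(E^c)\ge1/2$. In both cases the maximal risk is at least $\Delta/(8A)$.

$1^0$. *Proof of (i).* We use subspaces of the binary cube, as Błasiok *et al.* (2019) do for sparse recovery. Let $\mathcal D=\mathbb F_2^{2k}$ with the uniform measure, $x=0$ and $N=4^k$. For each subspace $V$ of dimension $k$ put $K_V(t,y)=2^k\mathbf 1_V(t-y)$. These are projections, diagonal in the Walsh basis, and $\sigma^2=2^k$.

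Take $F_0=0$ and $F_V=\Delta\mathbf 1_V$ with $\Delta=\varepsilon\sigma k/2$. Then $K_VF_V=F_V$. If $\dim(V\cap V')=i$, the exponent in (14) equals $k^22^{i-k}/4$. This is at most $(i^2+2)/4$, because $k^22^{-k}$ is at most $9/8$ and decreases for $k\ge3$.

The space $V$ has at most $4\cdot2^{i(k-i)}$ subspaces of dimension $i$. Each lies in $V'$ with probability at most $2^{-ik}$. Hence (14) holds with
$$A=4\sum_{i\ge0}2^{-i^2}\exp\{(i^2+2)/4\}<\infty.$$

$2^0$. *A family of nearly disjoint sets.* Let $h=2^k$ with $k\ge1$, and let $\mathcal X$ be the plane over the field with $h^2$ elements. Let $\mu$ range over the polynomials of degree less than $h$. Denote by $\Gamma_\mu\subset\mathcal X$ the graph of $\mu$, and by $u_\mu$ the uniform distribution on $\Gamma_\mu$.

Put $\rho_{\mu\nu}=|\Gamma_\mu\cap\Gamma_\nu|/h^2$. Then $\rho_{\mu\mu}=1$, and $\rho_{\mu\nu}\le1/h$ for $\mu\ne\nu$. There are at least $4^h$ polynomials, so
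$$\mathbb E\exp(h\rho_{\mu\nu})\le4.\tag{15}$$

$3^0$. *Proof of (ii).* Let $\mathcal D=\mathbb Z_7\times\mathcal X$ with the uniform measure, $x=(0,0)$ and $N=7h^4$. The collection consists of the convolution operators
$$K_\mu G(i,y)=\int G(i+1,y+z)\,u_\mu(\mathrm dz)$$
and one more operator $K_*$, defined in the same way from the zero polynomial with $i+3$ in place of $i+1$. Here $\sigma^2=7h^2$.

With $\Delta=\varepsilon\sigma\sqrt h$, put
$$F_0=h^2\Delta\mathbf 1_{\{(2,0)\}},\qquad F_\mu=F_0+\Delta\mathbf 1_{\{x\}}+\Delta\mathbf 1_{\{1\}\times\Gamma_\mu}.$$
For $F_0$, every term in $B^{(1)}_*$ vanishes. For $F_\mu$ we have $F_\mu(x)=K_\mu F_\mu(x)=\Delta$. Since the field has characteristic two,
$$K_\nu F_\mu(x)=K_\nu K_\mu F_\mu(x)=\Delta\rho_{\mu\nu},\qquad K_*F_\mu(x)=K_*K_\mu F_\mu(x)=0.$$
Thus $B^{(1)}_\mu=0$. The exponent in (14) is $h\rho_{\mu\nu}+1/h$, so (15) applies. It remains to note that $\sqrt h=(N/7)^{1/8}$.

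$4^0$. *Proof of (iii).* Let $\mathcal D$ be the disjoint union of $\{x\}$, a point $o$, the product $\mathcal X^3$ and four copies $\mathcal X_1,\dots,\mathcal X_4$ of $\mathcal X$. Put $m=h^{-12}/4$. Each point of $\mathcal X_4$ has mass $h^2m$, every other point except $o$ has mass $m$, and $o$ has the remaining mass, which is at least $1/2$. Let $N=2h^{12}$ and $\sigma_0^2=1/(h^2m)$.

For $z\in\mathcal X$, let $z_\mu$ be the point of $\Gamma_\mu$ with the same first coordinate. We specify the signed measure $K_\mu(t,\cdot)\,\mathrm dt$ at each point:

- at $x$: $u_\mu$ on $\mathcal X_1$, plus $u_\mu^{\otimes3}$ on $\mathcal X^3$;
- at $(y,y',z)\in\mathcal X^3$: $\mathbf 1\{y,y'\in\Gamma_\mu\}[u_\mu+(\delta_z-\delta_{z_\mu})/2]$ on $\mathcal X_2$, plus $\mathbf 1\{y\in\Gamma_\mu\}\delta_y$ on $\mathcal X_4$;
- at $y\in\mathcal X_3\cup\mathcal X_4$: $\mathbf 1\{y\in\Gamma_\mu\}\delta_y$ on $\mathcal X_3$;
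- elsewhere: zero.

Each measure is completed to total mass $1$ by a multiple of $\delta_o$. Then (K0) holds with $M=4$.

*Commutativity.* The operators fix constants and preserve the functions vanishing at $o$, so we may disregard $o$. At $x$, the measure of $K_\mu K_\nu$ is $\rho_{\mu\nu}^2(u_\mu+u_\nu)/2$ on $\mathcal X_2$, plus mass $h^{-2}$ at each point of $\Gamma_\mu\cap\Gamma_\nu$ in $\mathcal X_4$. At $(y,y',z)$ and at $y\in\mathcal X_3\cup\mathcal X_4$, it is $\mathbf 1\{y\in\Gamma_\mu\cap\Gamma_\nu\}\delta_y$ on $\mathcal X_3$. Elsewhere it is zero. All these expressions are symmetric in $\mu$ and $\nu$.

*Variance.* We have $\sigma_0\le\sigma_\mu(x)\le C\sigma_0$, and $\sigma_\mu\le C$ on $\mathcal X_1\cup\{o\}$. On $\mathcal X^3$,
$$\sigma^2_\mu(y,y',z)\le C\sigma_0^2\big[1+h^2\mathbf 1\{y,y'\in\Gamma_\mu,\ z\notin\Gamma_\mu\}\big].$$
Under $u_\nu^{\otimes3}$ this event has probability $0$ if $\nu=\mu$, and at most $h^{-2}$ otherwise. Hence $\sigma_0\le\sigma\le C\sigma_0$.

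*Bias.* Let $F_0=0$ and $\Delta=\varepsilon\sigma_0\sqrt{h/3}$. Let $F_\mu$ equal $\Delta$ at $x$ and on the copies of $\Gamma_\mu$ in $\mathcal X_1,\mathcal X_2,\mathcal X_3$, and zero elsewhere. For $l=1$, $l=2$ and $l\ge3$, respectively, $\Delta^{-1}K_{\nu_1}\cdots K_{\nu_l}F_\mu(x)$ equals
$$\rho_{\nu_1\mu},\qquad\rho^2_{\nu_1\nu_2}(\rho_{\nu_1\mu}+\rho_{\nu_2\mu})/2,\qquad h^{-2}|\Gamma_{\nu_1}\cap\dots\cap\Gamma_{\nu_l}\cap\Gamma_\mu|.$$
This is $1$ if all $\nu_i=\mu$, and lies in $[0,1/h]$ otherwise. Therefore $B^{(l)}_\mu\le\Delta/h\le\varepsilon\sigma$ for every $l$.

The exponent in (14) is $h\rho_{\mu\nu}+1/(3h)$, so (15) applies. Since $\sqrt h=(N/2)^{1/24}$, the proof is complete. □

## Appendix

We use two classical results.

*Gaussian concentration* (see Adler and Taylor (2007)). Let $Z$ be the supremum of the absolute values of countably many centered, jointly Gaussian variables with variances at most $v^2$. If $\mathbb EZ<\infty$, then $\mathbb P\{Z>\mathbb EZ+t\}\le\exp\{-t^2/(2v^2)\}$ for all $t>0$.

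*Majorizing measure theorem* (Talagrand (2014), Theorem 2.4.1). For a countable set $U\subset\mathbb L_2$ there are partitions of orders $l=0,1,\dots$, with at most $2^{2^l}$ cells, such that
$$\sup_{u\in U}\sum_l2^{l/2}\operatorname{diam}A_l(u)\le C\,\mathbb E\sup_{u\in U}\int u\,\mathrm dW,$$
where $A_l(u)$ is the cell of order $l$ containing $u$.

In this Appendix $C$ is an absolute constant, and $k_0$ is the least integer with $2^{k_0}\ge N$.

**Lemma A.1.** *Let $\varphi_1,\dots,\varphi_N$ have $\mathbb L_2$-norm at most one, and let $\mathbb B$ be the set of real functions $b$ with $\|b\|_1\le1$ and $\|b\|_2\le N^2$. For $k=0,\dots,k_0$ there is a partition of $\mathbb B$ into at most $\exp(C2^kL^2)$ sets, called $k$-classes, and a function $\eta_k$, constant on each of them, such that:*

(a) *$\sum_k2^k\eta_k^2(b)\le10$ for all $b\in\mathbb B$;*

(b) *if $b$ and $b'$ lie in the same $k$-class, then for all $j\le N$,*
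$$\Big|\int(b-b')\varphi_j\Big|^2\le50\eta_k^2(b)\Big[\frac1N+\int(|b|+|b'|)|\varphi_j|^2\Big].$$

**Proof.** Equip $\mathcal D\times\{-1,0,1\}$ with the product of $\mathrm dt$ and the uniform distribution. Associate with $b$ the probability density
$$p(t,\pm1)=3b_\pm(t),\qquad p(t,0)=3(1-\|b\|_1).$$
By Jensen's inequality, $\int p\ln p\le\ln\int p^2\le H:=\lceil\ln(6N^4)\rceil$.

Let $f(t,\omega)$ range over the functions $\pm\omega\operatorname{Re}\varphi_j(t)$ and $\pm\omega\operatorname{Im}\varphi_j(t)$. Let $\psi$ be the truncation to $[-1/2,1/2]$. A *test* is either the zero function or a function $\psi(f/R)$, where $R\in[1/N,2N^4]$ is an integer power of two. There are at most $CNL$ tests.

Starting from $\pi_0\equiv1$, define densities $\pi_i$ recursively. Let $h_i$ be the first test that attains
$$\gamma_i=\max_h\{\mathbb E_p\ln(1+h)-\ln\mathbb E_{\pi_i}(1+h)\}\ge0,$$
and set $\pi_{i+1}=\pi_i(1+h_i)/\mathbb E_{\pi_i}(1+h_i)$. This step decreases the nonnegative quantity $\int p\ln(p/\pi_i)$ by exactly $\gamma_i$. Hence $\sum_i\gamma_i\le H$.

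Let $i_k$ minimize $\gamma_i$ over $2^kH\le i<2^{k+1}H$. Then $\sum_k2^k\gamma_{i_k}\le1$. Let $\eta_k(b)$ be the least integer power of two that is at least $\sqrt{\gamma_{i_k}}\vee N^{-1}$. Then $1/N\le\eta_k\le1$ and
$$\sum_k2^k\eta_k^2\le4+16/N\le10,$$
which is (a).

Define the $k$-class of $b$ by the value $\eta_k(b)$ and the sequence $(h_i)_{i<i_k}$. The number of classes is at most $\exp(C2^kHL)\le\exp(C2^kL^2)$.

Let $b$ and $b'$, with densities $p$ and $p'$, lie in one class. They share $\eta=\eta_k$ and $\pi=\pi_{i_k}$. Both $h=\psi(f/R)$ and $-h$ are tests, so
$$\mathbb E_p\ln(1+h)\le\eta^2+\mathbb E_\pi h,\qquad\mathbb E_{p'}\ln(1-h)\le\eta^2-\mathbb E_\pi h.$$
For all real $y$ we have $\ln(1+\psi(y))\ge y-y^2$. Let $v^2$ be the bracket in (b), and let $f$ be one of the four functions built from $\varphi_j$. Adding the two inequalities gives
$$\mathbb E_pf-\mathbb E_{p'}f\le2\eta^2R+v^2/R.$$

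If $\eta v\ge N^2$, then (b) is trivial, because $|\int(b-b')\varphi_j|\le2N^2$. Otherwise $N^{-1/2}\le v/\eta\le N^4$, so there is an admissible $R\in[v/\eta,2v/\eta)$. For this $R$ the right-hand side is at most $5\eta v$. This bounds the real and imaginary parts of $\int(b-b')\varphi_j$ in absolute value, and (b) follows. □

**Lemma A.2.** *Let $T\subset\mathbb C^N$ be countable, with $|w|_2\le s$ on $T$. Let $T_0,\dots,T_{k_0}\subset\mathbb C^N$ be nonempty, with $|T_k|\le\exp(A2^kL^2)$ for some $A\ge1$. Then the process $X$ of Section 6.1 satisfies*
$$\mathbb E\sup_{w\in T}|X(w)|\le C\sqrt A\,L\Big[s+\sup_{w\in T}\sum_{k\le k_0}2^{k/2}\operatorname{dist}(w,T_k)\Big].$$

**Proof.** This is the usual chaining argument. We have $\mathbb E|X(w)|^2=|w|_2^2$. Put $T_{-1}=\{0\}$. By the Gaussian tail bound and a union bound, there is a variable $Z$ with $\mathbb EZ\le C\sqrt A$ such that
$$|X(u-u')|\le Z2^{k/2}L|u-u'|_2\qquad\forall u\in T_k,\ u'\in T_{k-1},\ 0\le k\le k_0.$$
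Let $w_k$ be a point of $T_k$ nearest to $w$, and write
$$w=\sum_{k=0}^{k_0}(w_k-w_{k-1})+(w-w_{k_0}).$$
Apply the preceding bound to each increment. For the last term use $|X(w-w_{k_0})|\le|w-w_{k_0}|_2|g|_2$, where $g=(g_j)_{j\le N}$ and $\mathbb E|g|_2\le\sqrt N\le2^{k_0/2}$. □

The last lemma is a form of an inequality of Stechkin (1955).

**Lemma A.3.** *Let $u\in\mathbb L_2$ and $\varrho_k=2^k\varrho_0$ with $\varrho_0>0$. There are sets $E_k$ of measure at most $\varrho_k$ such that*
$$\sum_{k\ge0}\varrho_k^{1/2}\|u\mathbf 1_{E_k^c}\|_2\le C\|u\|_1.$$

**Proof.** Let $u^*$ be the decreasing rearrangement of $|u|$, and put $E_k=\{|u|>u^*(\varrho_k)\}$. Then
$$\|u\mathbf 1_{E_k^c}\|_2^2\le\varrho_ku^*(\varrho_k)^2+\int_{\varrho_k}^\infty(u^*)^2\le2\sum_{l\ge k}\varrho_lu^*(\varrho_l)^2.$$
The sum in the statement is therefore at most
$$\sqrt2\sum_l\varrho_l^{1/2}u^*(\varrho_l)\sum_{k\le l}\varrho_k^{1/2}\le C\sum_l\varrho_lu^*(\varrho_l)\le2C\sum_l\int_{\varrho_l/2}^{\varrho_l}u^*\le2C\|u\|_1.\qquad\square$$
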